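\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\dist}{\operatorname{dist}}

\title{Nonparametric sequential prediction for stationary fields\\ and arbitrary orders of observation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A real valued stationary field on $\Z^d$ is observed at sites $g_1,g_2,\ldots$, which may depend on the data and satisfy $|g_n|=O(n^{1/d})$. We ask for a universal scheme $h_n$ such that
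\[
\lim_{n\to\infty}\frac1n\sum_{i=1}^n\bigl|h_i-E(X_{g_i}|X_{g_1},\ldots,X_{g_{i-1}})\bigr|^p=0\qquad\text{a.s.}
\]
Morvai and Weiss gave such a scheme for a time series observed in its natural order, assuming $L^p$ for $p>1$ and $L\log^+L$ for $p=1$. Under the same moment conditions we give one scheme that works for every stationary field when the sites are taken in order of distance from the origin, and for every order of observation when one value carries finite information about its lexicographic past. On the line, an integrable marginal distribution satisfying the moment condition admits a scheme that works for all these orders if and only if it has finite entropy.
\end{abstract}

\section{Introduction}

Suppose that the values of a stationary process of unknown law are disclosed one at a time, and that before each disclosure we must estimate the conditional expectation of the coming value. Bailey \cite{Bailey} and Ryabko \cite{Ryabko} showed that no scheme makes the error tend to zero almost surely for all binary ergodic processes. Convergence in Ces\`aro mean can be achieved. For bounded processes it follows from the backward estimators of Ornstein \cite{Ornstein}, Algoet \cite{Algoet} and Morvai, Yakowitz and Gy\"orfi \cite{MYG}, or from mixtures of simple predictors as in Gy\"orfi and Lugosi \cite{GL}. Nobel \cite{Nobel} and Gy\"orfi and Ottucs\'ak \cite{GO} treated unbounded processes with extra moments. Morvai and Weiss \cite{MW} removed the extra moments: the $p$th power of the error of their scheme tends to zero in Ces\`aro mean when $X_0\in L^p$, $p>1$, and when $X_0\in L\log^+L$, $p=1$. They also showed that $L^1$ does not suffice for $p=1$. Later work covers continuous time (Morvai and Weiss \cite{MWcont}) and squared loss with side information under a second moment (Blanchard and Jaillet \cite{BJ}).

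These results on stationary processes concern a time series read from left to right. For spatial data there is no preferred order, and even a time series may be read with gaps or out of order. Merhav and Weissman \cite{MeW} and Cohen, Merhav and Weissman \cite{CMW} studied the prediction of a stationary field along a data dependent scan of a finite box. In \cite{CMW} a universal procedure, which chooses its own scan, attains the least possible expected loss. The loss there is bounded, and the almost sure versions assume mixing. For a finite alphabet, a prescribed scan of a whole box can also be handled in expectation by universal coding, because the chain rule for relative entropy holds in any order. Neither argument gives the conclusion of \cite{MW} for real valued fields along a prescribed scan.

Our question is therefore the following. For which fields on $\Z^d$, and for which sequences of sites $g_1,g_2,\ldots$, can one scheme achieve
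\begin{equation}\label{goal}
\lim_{n\to\infty}\frac1n\sum_{i=1}^n\bigl|h_i-E(X_{g_i}|X_{g_1},\ldots,X_{g_{i-1}})\bigr|^p=0\qquad\text{a.s.}
\end{equation}
under the moment conditions of \cite{MW}? The proof in \cite{MW} uses the fact that the observed pasts, shifted to the origin, increase with time, so that Doob's inequality and Maker's ergodic theorem apply. In our setting these pasts are not nested, and we use a different scheme and a different proof.

Our main result gives (\ref{goal}) in two situations. In the first, the sites of $\Z^d$, or of a cone, are taken in order of distance from the origin, and nothing is assumed about the field beyond stationarity and the moment condition. The half-line is the case treated in \cite{MW}. We also identify the limiting prediction loss. It is the average over directions of the loss of predicting from a half-space, the kind of past introduced for linear prediction by Helson and Lowdenslager \cite{HL}. In the second situation the order is arbitrary and may depend on the data, subject only to $|g_n|=O(n^{1/d})$. Here we assume that one value has finite mutual information with its lexicographic past. Neither situation requires mixing.

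In the third section we show that restrictions of this kind are needed. There is a fixed increasing sequence of times, with gaps at most three, along which (\ref{goal}) cannot be achieved universally for any integrable marginal distribution of infinite entropy. Finite entropy is thus the exact condition on the marginal for prediction in every order. We also show that along the primes, and along sequences whose density tends to zero as slowly as one likes, even binary processes cannot be predicted. We do not have a description of all the orders for which stationarity and the moment condition suffice.

Three auxiliary propositions are proved in the Appendix.

\section{The main result}

Let $\{X_g:g\in\Z^d\}$ be a real valued stationary field, realized on its canonical space with law $P$ and shifts $T^g$, so that $X_v\circ T^g=X_{v+g}$. Write $X_A=(X_g)_{g\in A}$ and
\[
B_r=\{g\in\Z^d:|g|\le r\},
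\]
where $|g|$ is the Euclidean norm. Logarithms are natural.

A \emph{scan} is a sequence of distinct sites $g_1,g_2,\ldots$ in which $g_1$ is fixed and $g_n$ is a Borel function of $X_{g_1},\ldots,X_{g_{n-1}}$. A \emph{scheme} is a sequence $h_n$ of real Borel functions of $g_1,\ldots,g_n$ and $X_{g_1},\ldots,X_{g_{n-1}}$. Put
\[
\F_n=\sigma(X_{g_1},\ldots,X_{g_n}),\qquad m_n=E(X_{g_n}|\F_{n-1}),
\]
meaning that $m_n=E(X_g|\F_{n-1})$ on $\{g_n=g\}$. Let $V_n$ be the cardinality of the smallest $B_r$ containing $g_1,\ldots,g_n$. Thus $V_n\ge n$. The scan is \emph{dense} if $V_n=O(n)$ almost surely. Spirals, the Peano--Hilbert scan of a quadrant, and increasing sequences of times of positive lower density are all dense.

\begin{definition}
A scan is \emph{radial} if it is deterministic, $|g_1|\le|g_2|\le\cdots$, and its set of sites $S$ satisfies
\begin{equation}\label{thick}
|\{g\in S\cap B_r:g+v\notin S\}|=o(r^d)\qquad\text{for every }v\in\Z^d.
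\end{equation}
Sites of equal norm may be taken in any order.
\end{definition}

\begin{definition}
Let $\prec$ be the lexicographic order and $I$ mutual information. The field has \emph{finite information} if
\[
J=I\bigl(X_0;X_{\{v:\,v\prec0\}}\bigr)<\infty.
\]
\end{definition}

\begin{example}
We always have $J\le H(X_0)$, where the entropy $H$ is the supremum of the entropies of finite Borel partitions. Hence every integer valued field with $E|X_0|<\infty$ has finite information. So does $X_g=Y_g+N_g$, where $Y$ is any integrable stationary field and $N$ is independent Gaussian white noise of any positive variance, since then $J\le I(Y_0+N_0;Y_0)<\infty$.
\end{example}

We now define the scheme. The past seen from the $n$th site is
\[
\pi_n=\{g_i-g_n:i<n\}.
\]
Let $G_k(x)$ be $2^{-k}\lfloor2^kx\rfloor$ clipped to $[-k,k]$. A \emph{local rule of order $k$} assigns a rational number in $[0,1]$ to each of the finitely many possible values of
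\begin{equation}\label{data}
\bigl(g_n\bmod k!,\quad \pi_n\cap B_k,\quad (G_k(X_{g_n+v}))_{v\in\pi_n\cap B_k}\bigr).
\end{equation}
Enumerate the local rules of all orders, and let $u^{(j)}_n$ be the output of rule $j\ge1$ at step $n$. For a Borel function $\varphi:\R\to[0,1]$ put $\xi_n=\varphi(X_{g_n})$ and mix the rules with exponential weights, as in \cite{GL}:
\begin{equation}\label{mix}
a_n=\frac{\sum_jw_{j,n}u_n^{(j)}}{\sum_jw_{j,n}},\qquad
w_{j,n}=w_j\exp\Bigl(-\frac12\sum_{i<n}(u^{(j)}_i-\xi_i)^2\Bigr),
\end{equation}
where $w_j=2^{-j}$. Define $b_n=b_n(\varphi)$ recursively by
\[
b_n=\min\Bigl\{a_n,\ \sum_{i<n}(\xi_i-b_i)\Bigr\}.
\]
By induction,
\begin{equation}\label{budget}
0\le b_n\le a_n\le1,\qquad \sum_{i\le n}b_i\le\sum_{i<n}\xi_i.
\end{equation}
For $k\ge0$ let $\varphi_k^{\pm}(x)=\min\{1,2^{-k}(\pm x-2^k+1)^+\}$, so that $\sum_k2^k\varphi_k^\pm(x)=(\pm x)^+$. Our scheme is
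\[
\hat h_n=\sum_{k\ge0}2^k\bigl(b_n(\varphi_k^+)-b_n(\varphi_k^-)\bigr).
\]
By (\ref{budget}) only finitely many terms are nonzero. The scheme does not depend on $p$, on $P$, or on the rule that selects the sites.

Finally, let $\sigma$ be the uniform probability measure on the unit sphere of $\R^d$. For a unit vector $\theta$ put $\Pi_\theta=\{v\in\Z^d:v\cdot\theta<0\}$.

\begin{theorem}\label{main}
Let $\{X_g\}$ be a stationary field on $\Z^d$ and let $1\le p<\infty$. Assume that
\begin{equation}\label{moment}
E|X_0|^p<\infty\quad\text{if }p>1,\qquad E(|X_0|\log^+|X_0|)<\infty\quad\text{if }p=1.
\end{equation}
Suppose that either
\begin{itemize}
\item[(a)] the scan is radial, or
\item[(b)] the scan is arbitrary and the field has finite information.
\end{itemize}
Then
\begin{equation}\label{cons}
\lim_{n\to\infty}\frac1{V_n}\sum_{i=1}^n|\hat h_i-m_i|^p=0\qquad\text{a.s.}
\end{equation}
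In particular, $\hat h$ satisfies \eqref{goal} if the scan is dense.

If the field is ergodic and satisfies \eqref{moment}, and the scan lists the lattice points of a closed convex cone $K$ with nonempty interior in order of nondecreasing norm, then also
\begin{equation}\label{loss}
\lim_{n\to\infty}\frac1n\sum_{i=1}^n|\hat h_i-X_{g_i}|^p
=\frac1{\sigma(K)}\int_KE\bigl|E(X_0|X_{\Pi_\theta})-X_0\bigr|^p\,d\sigma(\theta)\qquad\text{a.s.}
\end{equation}
\end{theorem}

\begin{proof}
We first show that the conditional expectations of a bounded function are close, on average, to functions of nearby observations. This is the only place where (a) or (b) is needed for (\ref{cons}). The mixture (\ref{mix}) then learns each bounded layer, and (\ref{budget}) controls the sum of the high layers.

We use two classical facts. The first is the Azuma--Hoeffding inequality: a sum $Z$ of $n$ martingale differences bounded by one satisfies $Ee^{\lambda Z}\le e^{\lambda^2n/2}$. In particular, partial sums of bounded martingale differences are $o(n)$ almost surely. The second is the ergodic theorem of Wiener and Tempelman (see Krengel \cite{Krengel}, Chapter 6): if $f$ is integrable and $K$ is a convex cone with nonempty interior, possibly $\R^d$, then the averages of $f\circ T^g$ over $K\cap B_r$ converge almost surely to the conditional expectation of $f$ given the invariant sets.

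\medskip
I. \emph{Local approximation.} For a nonnegative sequence $x=(x_i)$ write
\[
\A(x)=\limsup_{n\to\infty}\frac1{V_n}\sum_{i\le n}x_i.
\]
Let $\tau_r$ be the number of sites visited before the scan first leaves $B_r$. Then $\tau_r\le|B_r|$ and $\{i\le\tau_r\}\in\F_{i-1}$. Since $|B_{r+1}|/|B_r|\to1$,
\begin{equation}\label{exit}
\A(x)\le\limsup_{r\to\infty}\frac1{|B_r|}\sum_{i\le\tau_r}x_i.
\end{equation}
Here and below, limits in $r$ are taken through the integers. No site is visited twice, so the ergodic theorem gives
\begin{equation}\label{dom}
E\A\bigl((f\circ T^{g_i})_i\bigr)\le Ef\qquad\text{for integrable }f\ge0.
\end{equation}

Fix a Borel function $\varphi:\R\to[0,1]$ and put $\xi_n=\varphi(X_{g_n})$. Choose versions
\[
\eta_n=E(\xi_n|\F_{n-1}),\qquad \psi_A=E(\varphi(X_0)|X_A)
\]
that are everywhere defined $[0,1]$-valued Borel functions of the conditioning variables. Let $L\ge1$ be an integer. In case (a) put $A_n=\pi_n\cap B_L$. In case (b) divide $\Z^d$ into the \emph{$L$-blocks} $Ls+\{0,\ldots,L-1\}^d$, $s\in\Z^d$, and let $A_n$ consist of those $v\in\pi_n$ for which $g_n+v$ is in the block of $g_n$. In both cases put
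\[
U_n=\psi_{A_n}\circ T^{g_n},\qquad \Delta_n=\eta_n-U_n.
\]
These variables are $\F_{n-1}$-measurable and $|\Delta_n|\le1$. In the next two steps we prove
\begin{equation}\label{local}
\lim_{L\to\infty}E\A(\Delta^2)=0.
\end{equation}

\medskip
II. \emph{Radial scans.} We work along one ray at a time and then integrate over directions, in the spirit of the method of rotations of Calder\'on and Zygmund \cite{CZ}. The scan is deterministic, so we may index $\pi,\xi,\eta,U,\Delta$ by sites. Let $S'=\{g\in S:g+B_L\subset S\}$. By (\ref{thick}), the sites of $S\setminus S'$ do not contribute to $\A(\Delta^2)$.

Fix a unit vector $\theta$, and let $\Gamma_\theta$ be the set of lattice points within distance $1/4$ of the ray $\{t\theta:t\ge0\}$. Let $g\in S'\cap\Gamma_\theta$ and write $t\theta=g+z$ with $t\ge0$, $|z|\le1/4$. If $v\in\pi_g$, then $|g+v|\le|g|$ and $|v|\ge1$, so
\[
t\,\theta\cdot v=g\cdot v+z\cdot v\le-\frac{|v|^2}2+\frac{|v|}4<0.
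\]
Hence
\begin{equation}\label{half}
\pi_g\subset\Pi_\theta.
\end{equation}
Conversely, for $v\in\Pi_\theta\cap B_L$ we have $g+v\in S$, and $|g+v|^2-|g|^2=2t\,\theta\cdot v-2z\cdot v+|v|^2$ is negative for large $t$. Therefore
\begin{equation}\label{same}
U_g=\psi_{\Pi_\theta\cap B_L}\circ T^g\qquad\text{for all but finitely many }g\in S'\cap\Gamma_\theta.
\end{equation}

Let $\G_g$ be generated by $X_{g+\Pi_\theta}$, and put $M_g=E(\xi_g|\G_g)=\psi_{\Pi_\theta}\circ T^g$. Write
\[
\Delta_g^2=\Delta_g(\eta_g-\xi_g)+\Delta_g(\xi_g-M_g)+\Delta_g(M_g-U_g),
\]
and let $g$ run through $S'\cap\Gamma_\theta$ in the order of the scan. The first terms are martingale differences for the filtration of the scan. By (\ref{half}), the $\sigma$-fields $\G_g$ increase along this sequence, and $\G_g$ contains everything observed before $g$. So $\Delta_g$ is $\G_g$-measurable, and the second terms are martingale differences for this larger filtration. Since $|\Gamma_\theta\cap B_r|=O(r)$, (\ref{same}) gives, almost surely,
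\begin{equation}\label{ray}
e_\theta:=\limsup_r\frac1r\sum_{g\in S'\cap\Gamma_\theta\cap B_r}\Delta_g^2
\le\limsup_r\frac1r\sum_{g\in\Gamma_\theta\cap B_r}f\circ T^g,
\end{equation}
where $f=|\psi_{\Pi_\theta}-\psi_{\Pi_\theta\cap B_L}|$.

To estimate the right side, take $y$ uniform on $[0,1)^d$ and independent of the field. The map
\[
(\omega,y)\mapsto\bigl(T^{\lfloor y+\theta\rfloor}\omega,\ y+\theta-\lfloor y+\theta\rfloor\bigr)
\]
preserves the product measure, and its $j$th iterate has first coordinate $T^{\lfloor y+j\theta\rfloor}\omega$. Every $g\in\Gamma_\theta\cap B_r$ satisfies $|g-\lfloor y+j\theta\rfloor|_\infty\le2$ for some integer $0\le j\le r$. Birkhoff's theorem, applied to $\sum_{|v|_\infty\le2}f\circ T^v$, now shows that $Ee_\theta\le5^dEf$. By martingale convergence, $Ee_\theta\to0$ as $L\to\infty$ for every $\theta$.

If $0\ne g\in B_r$ and $|\theta-g/|g||\le1/(4r)$, then $g\in\Gamma_\theta$. Thus $\sigma\{\theta:g\in\Gamma_\theta\}\ge\kappa r^{1-d}$ for all $g\in B_r$, with $\kappa>0$ depending only on $d$, and
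\[
\frac1{r^d}\sum_{g\in S'\cap B_r}\Delta_g^2
\le\frac1\kappa\int\frac1r\sum_{g\in S'\cap\Gamma_\theta\cap B_r}\Delta_g^2\,d\sigma(\theta).
\]
The integrands are jointly measurable and bounded by $2\cdot5^d$. By Fatou's lemma and Fubini's theorem, $E\A(\Delta^2)$ is at most a dimensional constant times $\int Ee_\theta\,d\sigma$. Bounded convergence gives (\ref{local}).

\medskip
III. \emph{Fields of finite information.} Let $Q_L$ be the law under which the $L$-blocks are independent and each block has the same distribution as under $P$. For fixed sites $s_1,\ldots,s_n$, the event $\{g_1=s_1,\ldots,g_n=s_n\}$ is determined by $X_{s_1},\ldots,X_{s_{n-1}}$. On this event, conditioning on $\F_{n-1}$ is the same as conditioning on these variables. It follows that
\[
E_{Q_L}(\xi_n|\F_{n-1})=U_n.
\]
Consequently, under $Q_L$,
\[
Z_r=\sum_{i\le\tau_r}\Delta_i(\xi_i-U_i)
\]
is a sum of at most $|B_r|$ martingale differences bounded by one. For $\lambda>0$ the variable $F_r=\exp(\lambda Z_r-\lambda^2|B_r|/2)$ is thus a function of $X_{B_r}$ with $E_{Q_L}F_r\le1$. Under $P$, on the other hand,
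\[
Z_r=\sum_{i\le\tau_r}\Delta_i^2+\sum_{i\le\tau_r}\Delta_i(\xi_i-\eta_i)
=\sum_{i\le\tau_r}\Delta_i^2+o(|B_r|)\qquad\text{a.s.}
\]
By (\ref{exit}) and Proposition \ref{blocks} in the Appendix,
\[
E\A(\Delta^2)\le\frac{\varepsilon_L}\lambda+\frac\lambda2,
\]
where $\varepsilon_L\to0$. Letting $L\to\infty$ and then $\lambda\to0$ proves (\ref{local}).

\medskip
IV. \emph{One layer.} Fix $L$ and let $k\ge dL$. Then $A_n\subset B_{dL}$, and $A_n$ is determined by (\ref{data}). For $A\subset B_{dL}$ choose a function $\psi_{A,k}$ of $(G_k(X_v))_{v\in A}$, with rational values in $[0,1]$, that is within $1/k$ of the conditional expectation of $\varphi(X_0)$ given these variables. Then $\psi_{A_n,k}\circ T^{g_n}$ is the output of a local rule. Its squared distance from $U_n$ is at most $f_k\circ T^{g_n}$, where
\[
f_k=\sum_{A\subset B_{dL}}(\psi_A-\psi_{A,k})^2.
\]
The quantizers are nested and separate points, so $Ef_k\to0$. From (\ref{dom}) and (\ref{local}) we obtain
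\begin{equation}\label{inf}
\inf_jE\A\bigl((u^{(j)}-\eta)^2\bigr)=0.
\end{equation}
For each $u=u^{(j)}$,
\[
(a_i-\eta_i)^2-(u_i-\eta_i)^2=(a_i-\xi_i)^2-(u_i-\xi_i)^2+2(a_i-u_i)(\xi_i-\eta_i).
\]
The last terms are bounded martingale differences. By Proposition \ref{experts}, $\A((a-\eta)^2)\le\A((u-\eta)^2)$ almost surely. So (\ref{inf}) and the Cauchy--Schwarz inequality give $\A(|a-\eta|)=0$ almost surely.

Next we compare $b$ with $a$. If there is an index $l\le n$ with $b_l<a_l$, take the last one. Then $\sum_{i\le l}b_i=\sum_{i<l}\xi_i$, and so $\sum_{i\le n}(a_i-b_i)=\xi_l+\sum_{i\le l}(a_i-\xi_i)$. Whether or not there is such an index,
\[
\sum_{i\le n}|a_i-b_i|\le1+\sum_{i\le n}|a_i-\eta_i|+\max_{l\le n}\Bigl|\sum_{i\le l}(\eta_i-\xi_i)\Bigr|=o(V_n)\qquad\text{a.s.}
\]
Hence
\begin{equation}\label{layer}
\A(|b-\eta|)=0\qquad\text{a.s.}
\end{equation}

\medskip
V. \emph{Summing the layers.} The quantity $\|x\|=\A(|x|^p)^{1/p}$ satisfies the triangle inequality. For $N\ge1$ let
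\[
\chi_N=\sum_{k<N}2^k(\varphi_k^+-\varphi_k^-),
\]
which clips its argument to $[-(2^N-1),2^N-1]$. Let $\hat h^N_n$ be the part of $\hat h_n$ with $k<N$, and put
\[
m_n^N=E(\chi_N(X_{g_n})|\F_{n-1}),\qquad Y_g=|X_g|\,1_{\{|X_g|>2^N-1\}}.
\]
The sequences $\hat h^N$ and $m^N$ are bounded, so (\ref{layer}) gives $\|\hat h^N-m^N\|=0$ almost surely. By Proposition \ref{tails},
\begin{equation}\label{mtail}
E\|m-m^N\|^p\le2^dEY_0^p.
\end{equation}

If $\beta_k\in[0,1]$ and $s=\sum_{k\ge0}2^k\beta_k<\infty$, the terms with $2^k\le s/4$ contribute at most $s/2$. Therefore
\[
s^p\le2\cdot4^{p-1}\sum_k2^{kp}\beta_k.
\]
Also, $\varphi_k^\pm(x)>0$ with $k\ge1$ implies $2^k\le2|x|$, whence
\[
\sum_{k\ge N}2^{kp}\bigl(\varphi_k^+(X_g)+\varphi_k^-(X_g)\bigr)\le2^{p-1}Y_g^p.
\]
These two inequalities and (\ref{budget}) give, on every sample path,
\[
\sum_{i\le n}|\hat h_i-\hat h_i^N|^p
\le2\cdot4^{p-1}\sum_{k\ge N}2^{kp}\sum_{i\le n}\bigl(b_i(\varphi_k^+)+b_i(\varphi_k^-)\bigr)
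\le8^p\sum_{i\le n}Y_{g_i}^p.
\]
By (\ref{dom}), $E\|\hat h-\hat h^N\|^p\le8^pEY_0^p$. Altogether
\[
E\|\hat h-m\|^p\le2^p(8^p+2^d)EY_0^p.
\]
Letting $N\to\infty$ proves (\ref{cons}).

\medskip
VI. \emph{The limiting loss.} The scan of $K$ is radial, and $V_n/n\to1/\sigma(K)$. Put
\begin{gather*}
U_n^{N,L}=E(\chi_N(X_0)|X_{\pi_n\cap B_L})\circ T^{g_n},\\
\gamma_{N,L}^p=\frac1{\sigma(K)}\int_KE\bigl|E(\chi_N(X_0)|X_{\Pi_\theta\cap B_L})-\chi_N(X_0)\bigr|^p\,d\sigma(\theta).
\end{gather*}
The hyperplanes $v^\perp$, $0\ne v\in B_L$, cut the interior of $K$ into finitely many open convex cones, and $\Pi_\theta\cap B_L$ is constant on each of them. If $g_n$ lies in one of these cones at distance more than $L$ from its boundary, then $\pi_n\cap B_L$ equals this constant set. The remaining sites of $K\cap B_r$ number $o(r^d)$, as do the sites of $B_r\setminus B_{r-1}$. The ergodic theorem in each of the cones gives
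\[
\frac1n\sum_{i\le n}|U_i^{N,L}-\chi_N(X_{g_i})|^p\to\gamma_{N,L}^p\qquad\text{a.s.}
\]
By Minkowski's inequality, every limit point of $(n^{-1}\sum_{i\le n}|\hat h_i-X_{g_i}|^p)^{1/p}$ is within
\[
\sigma(K)^{-1/p}\bigl(\|\hat h-m\|+\|m-m^N\|+\|m^N-U^{N,L}\|+\|(Y_{g_i})_i\|\bigr)
\]
of $\gamma_{N,L}$. Let $L\to\infty$ and then $N\to\infty$. The last expression tends to zero in probability, by (\ref{cons}), (\ref{mtail}), (\ref{local}) applied to an affine image of $\chi_N$, and (\ref{dom}). By martingale convergence and dominated convergence, $\gamma_{N,L}^p$ tends to the right side of (\ref{loss}). This proves (\ref{loss}).
\end{proof}

\begin{remark}
Take $d=1$ and $K=[0,\infty)$. Then $g_n=n-1$, the only direction is $\theta=1$, and $\Pi_1$ is the set of negative integers. In this case (\ref{cons}) and (\ref{loss}) are the four conclusions of Theorem 1 of \cite{MW}, with $\hat h$ in place of the recurrence time estimator used there.
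\end{remark}

\section{Infinite entropy and sparse scans}

From now on $d=1$, and the scans are deterministic and increasing. We first show that one cannot drop both (a) and (b) from Theorem \ref{main}. Let
\[
S=\{t\ge1:t\equiv\lfloor\log_2t\rfloor\pmod2\}.
\]
This set consists of even and of odd numbers in alternate dyadic intervals. It has density $1/2$ and gaps at most three, and it satisfies (\ref{thick}) for all even $v$.

The idea is to store coarse information about the odd sites in the fine digits at the even sites, and conversely. When the scan changes parity, the conditional expectation can use this information, while a scheme cannot. A real value that stores the bits of other sites appears, for a different purpose, in Lemma 3 of \cite{CMW}. To work with a prescribed, possibly discrete, marginal we use Shannon's random coding method \cite{Shannon}.

\begin{theorem}\label{entropy}
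Let $\mu$ be a probability distribution on $\R$ with finite first moment and $H(\mu)=\infty$. For every scheme $h$ there is a stationary ergodic process with marginal $\mu$ such that, along the increasing scan of $S$,
\[
\limsup_{n\to\infty}\frac1n\sum_{i=1}^n|h_i-m_i|>0\qquad\text{a.s.}
\]
Consequently, for a distribution $\mu$ satisfying \eqref{moment}, there is a scheme satisfying \eqref{goal} for all dense scans of $\Z$ and all stationary ergodic processes with marginal $\mu$ if and only if $H(\mu)<\infty$.
\end{theorem}

\begin{proof}
The second assertion follows from the first and from Theorem \ref{main}(b), since $J\le H(\mu)$. In proving the first we index $h$ and $m$ by sites.

\medskip
I. \emph{A family of processes.} Choose $x_-<x_+$ such that $(-\infty,x_-]$ and $[x_+,\infty)$ have positive measure. Let $\alpha_0$ be the partition of $\R$ into these half-lines and $(x_-,x_+)$. Choose successively finer finite Borel partitions $\alpha_1,\alpha_2,\ldots$, which together separate points, with
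\[
H(\alpha_k)\ge H(\alpha_{k-1})+3.
\]
For each cell $C\in\alpha_{k-1}$ of positive measure, divide the circle $\R/\Z$ into half-open arcs of lengths $\mu(C')/\mu(C)$, one for each $C'\in\alpha_k$ contained in $C$. Let $\Phi_k(C,y)$ be the cell whose arc contains $y$.

Let $4\le L_1<L_2<\cdots$ be powers of two, to be chosen in step III, with $L_{k-1}/L_k\to0$. Put $D_k=L_k^2$ and $D_0=0$. A \emph{codebook} is a sequence $c=(c_k)_{k\ge1}$ of maps
\[
c_k:(\Z/4D_k\Z)\times\alpha_0^{L_k}\to\R/\Z.
\]
Take the following independent random objects: cells $Y_i\in\alpha_0$, $i\in\Z$, distributed according to $\mu$; uniform points $\Theta_{k,i}$ of the circle, $k\ge1$, $i\in\Z$; and a $2$-adic integer $z$ with Haar distribution. Cut $\Z$ into intervals of length $2L_k$ starting at the points $s$ with $s+z\equiv0\pmod{2L_k}$. Split each interval by parity into two \emph{$k$-groups} of $L_k$ sites. For a $k$-group $\Lambda$ and $i\in\Lambda$ put
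\[
w_\Lambda=(Y_{j+D_k+1})_{j\in\Lambda},\qquad
W_{k,i}=\Theta_{k,\min\Lambda}+c_k(i+z,w_\Lambda),
\]
with $i+z$ read modulo $4D_k$. Define nested cells by
\[
C_{0,i}=Y_i,\qquad C_{k,i}=\Phi_k(C_{k-1,i},W_{k,i}).
\]

Fix $c$ and $i$. Given $z$ and all the $Y_j$, the variables $W_{k,i}$, $k\ge1$, are independent and uniform. So $(C_{k,i})_{k\ge0}$ has the law of the sequence of cells containing a $\mu$-distributed point. Almost surely these cells intersect in a single point $X_i$, and $X_i$ has law $\mu$. The process $\{X_i\}$ is a factor of the product of a Bernoulli shift with the ergodic rotation $z\mapsto z+1$. Hence it is stationary and ergodic for every codebook.

Now choose all entries of $c$ independently and uniformly, independently of everything else. Until the last paragraph of the proof, probabilities include this choice, and $m_t$ denotes the conditional expectation of $X_t$ given $c$ and the earlier observations. For almost every $c$, this is a version of the required conditional expectation for the process with that codebook. We examine the sites
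\[
S_k=S\cap[2D_k+2D_{k-1},3D_k),\qquad |S_k|\sim D_k/2.
\]

\medskip
II. \emph{The scheme does not find $Y_t$.} Fix $k$, and let $\mathcal E$ be generated by $z$, $\Theta$ and $c_1,\ldots,c_{k-1}$. Given $\mathcal E$ and $Y$, the variables
\begin{equation}\label{fresh}
W_{l,i},\qquad l\ge k,\quad 0\le i<4D_k,
\end{equation}
use distinct entries of the codebook. They are therefore independent and uniform, and independent of $(\mathcal E,Y)$. Let $\mathcal E'$ be generated by $\mathcal E$ and these variables. Then $Y$ is independent of $\mathcal E'$.

For $s\in S$ with $s<3D_k$, the value $X_s$ is determined by $\mathcal E'$, by $Y_s$, and by those $Y_j$ for which $j-s$ is odd and $|j-s|\le2D_{k-1}$. No such $j$ belongs to $S_k$: it is too small if $s<2D_k$, and it has the wrong parity if $s\ge2D_k$. Thus, for $t\in S_k$, the prediction $h_t$ is determined by $\mathcal E'$ and the $Y_s$ with $s\in S_k$, $s<t$. Given these, $Y_t$ retains its distribution. Every real number is at distance at least $(x_+-x_-)/2$ from one of the two half-lines, so the conditional expectation of $\min\{\dist(h_t,Y_t),x_+-x_-\}$ is at least
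\[
\gamma=\frac{x_+-x_-}2\min\bigl\{\mu((-\infty,x_-]),\mu([x_+,\infty))\bigr\}>0.
\]
By the Azuma--Hoeffding inequality,
\begin{equation}\label{far}
P\Bigl(\sum_{t\in S_k}\dist(h_t,Y_t)\ge\frac\gamma2|S_k|\Bigr)\to1.
\end{equation}

\medskip
III. \emph{The conditional expectation finds $Y_t$.} Condition for the moment on $\zeta=z\bmod4D_k$, which determines the $k$-groups. Let $\Lambda$ be a $k$-group contained in $S\cap[D_k,2D_k)$. Call $w\in\alpha_0^{L_k}$ \emph{compatible} if there is $y\in\R/\Z$ such that
\[
\Phi_k\bigl(C_{k-1,i},\,y+c_k(i+\zeta,w)\bigr)=C_{k,i}\qquad\text{for all }i\in\Lambda.
\]
The word $w_\Lambda$ is compatible, and compatibility can be checked from $c$, $\zeta$ and $X_\Lambda$.

Put $\rho_i=\mu(C_{k,i})/\mu(C_{k-1,i})$. Then $\rho_i\ge\rho_*$, the least positive measure of a cell of $\alpha_k$. Condition further on $\mathcal E$, on $Y$, and on the entries $c_k(i+\zeta,w_\Lambda)$, $i\in\Lambda$. This fixes the cells $C_{k,i}$, $i\in\Lambda$. A word $w\ne w_\Lambda$ is now compatible exactly when $L_k$ independently and uniformly placed arcs, of lengths $\rho_i$, have a common point. If they do, the left endpoint of one of them lies in all the others. The probability of this is at most
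\[
\sum_{j\in\Lambda}\prod_{i\in\Lambda\setminus\{j\}}\rho_i\le\frac{L_k}{\rho_*}\prod_{i\in\Lambda}\rho_i.
\]
Given only $z$ and $c_1,\ldots,c_{k-1}$, the variables $-\log\rho_i$ have mean $H(\alpha_k)-H(\alpha_{k-1})\ge3$ and lie in $[0,-\log\rho_*]$. By the independence of the variables (\ref{fresh}), two of them are independent if their sites are more than $4D_{k-1}$ apart. We use Chebyshev's inequality for the event $\prod\rho_i>e^{-2L_k}$, and a union bound over the $3^{L_k}$ words on its complement. The probability that some $w\ne w_\Lambda$ is compatible is then at most
\[
\frac{(8D_{k-1}+1)(\log\rho_*)^2}{L_k}+\frac{L_k}{\rho_*}\Bigl(\frac3{e^2}\Bigr)^{L_k}.
\]
Choose $L_k$ so large that this is at most $1/k$.

For all but at most $4L_k$ sites $t\in S_k$, the $k$-group of $t-D_k-1$ is contained in $S\cap[D_k,2D_k)$. By selecting the first compatible word in each such group, we can therefore guess $(Y_t)_{t\in S_k}$ from $c$, $\zeta$ and the observations before $2D_k$, with an expected number of errors at most $|S_k|/k+4L_k=o(D_k)$.

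The phase $\zeta$ is not observed. Carry out the guessing for each of its $4D_k$ possible values, using a fixed default guess wherever none is produced. Label the cells of $\alpha_0$ by $0,1/2,1$. Mix the $4D_k$ sequences of guesses along $S_k$ by Proposition \ref{experts}, with equal weights, and round to the nearest label. This gives cells $\hat Y_t$ determined by $c$ and the observations before $t$. A wrong rounding costs a squared error of at least $1/16$, so
\begin{equation}\label{errors}
\sum_{t\in S_k}P(\hat Y_t\ne Y_t)\le16\bigl(o(D_k)+2\log(4D_k)\bigr)=o(D_k).
\end{equation}
The distance to an interval is a convex function, so $E\dist(m_t,\hat Y_t)\le E\dist(X_t,\hat Y_t)$. Since $X_t\in Y_t$, it follows that
\[
E\dist(m_t,Y_t)\le E\bigl[(|X_t|+|m_t|+2|x_-|+2|x_+|)1_{\{\hat Y_t\ne Y_t\}}\bigr].
\]
The variables $X_t$ and $m_t$ form a uniformly integrable family. Hence (\ref{errors}) gives
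\begin{equation}\label{near}
\sum_{t\in S_k}E\dist(m_t,Y_t)=o(D_k).
\end{equation}

Finally, $|h_t-m_t|\ge\dist(h_t,Y_t)-\dist(m_t,Y_t)$, and $S$ has asymptotically $3|S_k|$ elements below $3D_k$. By (\ref{far}) and (\ref{near}), the average error over these elements exceeds $\gamma/7$ with probability tending to one. Almost surely it does so for infinitely many $k$. By Fubini's theorem, the same holds for almost every fixed codebook, and any such codebook gives the required process.
\end{proof}

We next show that $V_n$ cannot be replaced by $n$ in (\ref{cons}) without a density assumption, even for binary processes. The example is a generalized Morse sequence in the sense of Keane \cite{Keane}, with randomly chosen signs.

\begin{theorem}\label{sparse}
Let $0\le t_1<t_2<\cdots$ be integers with $\log t_n=o(n)$. Suppose that for every $q$,
\[
|\{2\le i\le n:t_i-t_{i-1}\le q\}|=o(n).
\]
For every scheme $h$ there is a stationary ergodic process with values $\pm1$ such that, along the scan $g_n=t_n$,
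\[
\limsup_{n\to\infty}\frac1n\sum_{i=1}^n|h_i-m_i|\ge1\qquad\text{a.s.}
\]
\end{theorem}

\begin{proof}
Clipping $h_i$ to $[-1,1]$ can only decrease the error, so assume $|h_i|\le1$. We construct words $w_k\in\{-1,1\}^{q_k}$, starting from $w_1=(1)$. Given $w_k$, choose $n=n_k$, larger than the earlier choices, such that at most $n/k$ indices $i\le n$ have $i=1$ or $t_i-t_{i-1}\le q_k$, and such that
\begin{equation}\label{count}
\log(4q_{k+1})<\frac n{2k^2},\qquad\text{where }q_{k+1}=(t_n+2)q_k.
\end{equation}
Let $w_{k+1}$ be the concatenation of $t_n+2$ copies of $w_k$, multiplied by independent fair signs.

Let $\Sigma_k$ be the set of all shifts of two-sided concatenations of $w_k$ and $-w_k$. For $x\in\Sigma_{k+1}$, the segment $(x_0,\ldots,x_{t_n})$ is specified by the signs of two consecutive copies of $w_{k+1}$ and a starting position in the first. There are $4q_{k+1}$ such specifications. Fix one. The segment meets at most $t_n+1$ consecutive copies of $\pm w_k$, and these carry distinct random signs. So, when $t_i-t_{i-1}>q_k$, the value $x_{t_i}$ is a fair sign independent of the earlier observations. By the Azuma--Hoeffding inequality, $\sum_{i\le n}h_ix_{t_i}>2n/k$ with probability at most $e^{-n/(2k^2)}$. By (\ref{count}), we can fix the signs so that this happens for no specification. Then
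\begin{equation}\label{wrong}
\frac1{n_k}\sum_{i\le n_k}|h_i-x_{t_i}|=1-\frac1{n_k}\sum_{i\le n_k}h_ix_{t_i}\ge1-\frac2k\qquad\text{for all }x\in\Sigma_{k+1}.
\end{equation}

The sets $\Sigma_k$ are nonempty, compact, shift invariant and decreasing. Their intersection therefore carries an ergodic invariant probability measure, which we take as the law of the process. The vector $(X_{t_i})_{i\le n_k}$ has at most $4q_{k+1}$ possible values. Proposition \ref{experts}, rescaled to $[-1,1]$, gives a predictor of its coordinates with total squared error at most $8\log(4q_{k+1})$. Conditional expectations minimize the mean squared error, so
\[
E\,\frac1{n_k}\sum_{i\le n_k}(m_i-X_{t_i})^2\le\frac4{k^2}.
\]
These bounds are summable. Hence $n_k^{-1}\sum_{i\le n_k}|m_i-X_{t_i}|\to0$ almost surely, and the theorem follows from (\ref{wrong}).
\end{proof}

\begin{remark}
Theorem \ref{sparse} applies to the squares and, by Brun's sieve, to the primes. It also applies to sequences whose gaps increase to infinity arbitrarily slowly. So for no sequence $\lambda_n\to\infty$ does $V_n=O(n\lambda_n)$ suffice for (\ref{goal}).
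\end{remark}

\appendix
\section*{Appendix}

The first proposition is the standard bound for exponential weights; see Cesa-Bianchi and Lugosi \cite{CBL}, Chapter 3. We include its short proof.

\begin{proposition}\label{experts}
Let $\xi_n$ and $u_n^{(j)}$ be numbers in $[0,1]$, where $j$ ranges over a finite or countable set. Let $w_j>0$ with $\sum_jw_j=1$, and define $a_n$ by \eqref{mix}. Then for all $j$ and $n$,
\[
\sum_{i\le n}(a_i-\xi_i)^2\le\sum_{i\le n}(u_i^{(j)}-\xi_i)^2+2\log\frac1{w_j}.
\]
\end{proposition}

\begin{proof}
The function $x\mapsto e^{-(x-\xi_i)^2/2}$ is concave on $[0,1]$. By Jensen's inequality,
\[
\sum_jw_{j,i+1}\le e^{-(a_i-\xi_i)^2/2}\sum_jw_{j,i}.
\]
Hence $w_{j,n+1}\le\exp(-\frac12\sum_{i\le n}(a_i-\xi_i)^2)$. Now take logarithms.
\end{proof}

The next proposition takes the place of Doob's inequality in the argument of \cite{MW}. The truncation is modeled on those of Elton \cite{Elton} and of the Appendix of \cite{MW}.

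\begin{proposition}\label{tails}
Let $\{X_g\}$ be stationary and satisfy \eqref{moment}, and put $Y_g=|X_g|1_{\{|X_g|>x\}}$ for some $x\ge0$. Then for every scan,
\[
E\limsup_{n\to\infty}\frac1{V_n}\sum_{i\le n}\bigl(E(Y_{g_i}|\F_{i-1})\bigr)^p\le2^dEY_0^p.
\]
\end{proposition}

\begin{proof}
The sites are distinct and $\{i\le\tau_r\}\in\F_{i-1}$. So for every Borel $f\ge0$,
\[
E\sum_{i\le\tau_r}E(f(Y_{g_i})|\F_{i-1})=E\sum_{i\le\tau_r}f(Y_{g_i})\le|B_r|\,Ef(Y_0).
\]
Let $r=2^j$ and $N_j=|B_{2^j}|$. Split $Y_{g_i}=y_i'+y_i''$, where $y_i'=Y_{g_i}1_{\{Y_{g_i}^p\le N_j\}}$, and put
\[
M_j=\frac1{N_j}\sum_{i\le\tau_r}\bigl[E((y_i')^p|\F_{i-1})-(y_i')^p\bigr],\qquad
R_j=\frac1{N_j^{1/p}}\sum_{i\le\tau_r}E(y_i''|\F_{i-1}).
\]
Martingale differences are orthogonal and $N_j$ grows geometrically, so
\[
\sum_jEM_j^2\le E\Bigl(Y_0^{2p}\sum_{j:N_j\ge Y_0^p}\frac1{N_j}\Bigr)\le\mathrm{const}\cdot EY_0^p<\infty.
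\]
Similarly,
\[
\sum_jER_j\le E\Bigl(Y_0\sum_{j:N_j<Y_0^p}N_j^{1-1/p}\Bigr).
\]
The inner sum is at most a constant times $Y_0^{p-1}$ if $p>1$, and at most a constant times $1+\log^+Y_0$ if $p=1$. By (\ref{moment}) this series converges too. Thus $M_j\to0$ and $R_j\to0$ almost surely.

By the inequalities of Minkowski and Jensen, and because the $\ell^p$ norm is at most the $\ell^1$ norm,
\[
\Bigl(\frac1{N_j}\sum_{i\le\tau_r}\bigl(E(Y_{g_i}|\F_{i-1})\bigr)^p\Bigr)^{1/p}
\le\Bigl(\frac1{N_j}\sum_{g\in B_r}Y_g^p+|M_j|\Bigr)^{1/p}+R_j.
\]
The averages of $Y_g^p$ converge almost surely to a variable with mean $EY_0^p$. Since $N_{j+1}/N_j\to2^d$, passing from dyadic radii to all radii in (\ref{exit}) costs a factor of at most $2^d$.
\end{proof}

The last proposition compares a field of finite information with the law $Q_L$ that makes its $L$-blocks independent. We use the chain rule for relative entropy, the continuity of mutual information along increasing $\sigma$-fields, and the fact that finite mutual information implies a joint density with respect to the product of the marginals; see Gray \cite{Gray}. The comparison of densities is one half of the sandwich argument of Algoet and Cover \cite{AC}.

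\begin{proposition}\label{blocks}
Let $\{X_g\}$ be stationary with finite information. There are numbers $\varepsilon_L\to0$ with the following property. If $F_r$, $r=1,2,\ldots$, are positive Borel functions of $X_{B_r}$ with $E_{Q_L}F_r\le1$, then
\[
E\limsup_{r\to\infty}\frac{\log^+F_r}{|B_r|}\le\varepsilon_L.
\]
\end{proposition}

\begin{proof}
Let $\mathcal D_n$ be the relative entropy of the law of the field on $\{0,\ldots,n-1\}^d$ with respect to the product of its marginals. By the chain rule, $\mathcal D_n$ is the sum, over the sites $g$ of this cube, of the mutual information between $X_g$ and its lexicographic predecessors in the cube. Each term is at most $J$, and it tends to $J$ as the distance of $g$ from the boundary tends to infinity. Hence $\mathcal D_n/n^d\to J$.

The blocks $\mathbf X_s=X_{Ls+\{0,\ldots,L-1\}^d}$, $s\in\Z^d$, also form a stationary field. Let $J_L=I(\mathbf X_0;(\mathbf X_s)_{s\prec0})$. The preceding argument applies to this field, even if $J_L$ were infinite, and gives
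\[
J_L=\lim_{k\to\infty}\frac{\mathcal D_{kL}-k^d\mathcal D_L}{k^d}=L^dJ-\mathcal D_L.
\]
Thus $J_L$ is finite, and $\varepsilon_L=(J_L+1)/L^d$ tends to zero.

Let $\nu$ be the law of $\mathbf X_0$. Let $f_s$ be the conditional density, with respect to $\nu$, of $\mathbf X_s$ given all its lexicographic predecessors. Put $\ell_s=\log f_s(\mathbf X_s)$, with versions chosen so that $\ell_s=\ell_0\circ T^{Ls}$. Since $E\ell_0=J_L$ and $y\log y\ge-1$, we have $E\ell_0^+\le J_L+1$.

The blocks indexed by $B_r'=B_{r/L+\sqrt d}$ cover $B_r$, and $|B_r'|/|B_r|\to L^{-d}$. Let $f_{r,s}$ be the conditional density of $\mathbf X_s$ given only its predecessors in $B_r'$. Then
\[
W_r=\prod_{s\in B_r'}f_{r,s}(\mathbf X_s)
\]
is the density of $P$ with respect to $Q_L$ on these blocks, and so $E(F_r/W_r)\le E_{Q_L}F_r\le1$. Given all the predecessors of $\mathbf X_s$, the ratio $f_{r,s}(\mathbf X_s)/f_s(\mathbf X_s)$ has conditional expectation at most one, and the ratios with smaller index are known. Successive conditioning gives
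\[
E\Bigl(W_r\exp\Bigl(-\sum_{s\in B_r'}\ell_s\Bigr)\Bigr)\le1.
\]
Apply Markov's inequality at level $r^2$ to both expectations. By the Borel--Cantelli lemma, almost surely for all large $r$,
\[
\log^+F_r\le4\log r+\sum_{s\in B_r'}\ell_s^+.
\]
Divide by $|B_r|$ and apply the ergodic theorem to the shifts $T^{Ls}$. The right side converges to a variable with mean $L^{-d}E\ell_0^+\le\varepsilon_L$.
\end{proof}

\end{document}
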